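\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\TV}{\mathrm{TV}}
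\newcommand{\KL}{\mathrm{KL}}

\title{\bfseries Selective Samplers Adapt to an Unknown Linear Model with the Optimal Trade-off between Regret and Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model selection in selective sampling, the online form of active learning. A learner classifies a fixed sequence of $T$ instances and decides in each round whether to request the noisy label. It is given $M$ feature maps, and the mean label is linear in one of them. Neither this map nor its dimension $d$ is known. Under a margin condition with exponent $\alpha$, an oracle that knows the map has minimax regret $R^*=d^{(\alpha+1)/(\alpha+2)}T^{1/(\alpha+2)}$ and needs $N^*=d^{\alpha/(\alpha+2)}T^{2/(\alpha+2)}$ labels to attain it. We determine the cost of not knowing the map, up to factors polylogarithmic in $M$ and $T$. For $\alpha\le1$ there is no cost: one polynomial-time algorithm attains both $R^*$ and $N^*$ for all $d$ and all such $\alpha$. For $\alpha>1$ this is impossible. With an allowance of $Q$ further labels, our algorithm uses $N^*+Q$ labels and has regret $R^*+T\sqrt d/Q$, and we prove a matching lower bound. The upper bounds need no nesting of the models, no separation between them, and no distributional or eigenvalue assumption on the features. The algorithm has two stages at every margin scale. In stage one, a quadratic statistic of a small random subset of the labels eliminates models that leave part of the signal unexplained. In stage two, importance sampling reproduces, in every round, the forecast that a surviving model would have made from all the labels.
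\end{abstract}

\section{Introduction}

Selective sampling describes learning from a stream in which instances are free and labels are expensive. The learner predicts the label of every instance and sees the label only if it asks for it. It is judged by its regret to the Bayes classifier and by the number of its requests. When the mean label is linear in a known feature map, both quantities are well understood \cite{CGO09,CCG11,DGS12}, and the theory extends to a known nonlinear class of bounded eluder dimension \cite{SSSW23}. Under a margin condition, a vanishing fraction of the labels gives the same regret rate as all of them.

These savings depend on trusting the model, because the learner stops asking wherever the model is confident. In practice there are many candidates, such as polynomials of different degrees, kernels of different bandwidths, or different pretrained embeddings. A model that is too large wastes labels. A model that is too small or simply wrong makes confident mistakes, and it does not request the labels that would expose them. Wang et al.~\cite{WADSG21} addressed this problem by regret balancing. Their bounds are polynomial in the number of candidates, and the complexity of the target enters their regret with a larger power than it does for the oracle. The corresponding question for contextual bandits was raised by Foster, Krishnamurthy and Luo \cite{FKL19,FKL20}.

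To our knowledge, it has remained open whether a selective sampler can match both the regret and the label complexity of an oracle that knows the correct linear model, and what it must pay if it cannot. We answer both questions for general families of linear models. Our main result, Theorem~\ref{thm:main}, is a pair of oracle inequalities that hold for every fixed instance sequence. It implies that model selection costs only logarithmic factors when the margin exponent $\alpha$ is at most one. For $\alpha>1$, it gives an additional regret of $T\sqrt d/Q$ for $Q$ additional labels. Theorem~\ref{thm:lower} shows that this term, including the factor $\sqrt d$, is necessary. Further related work is discussed in Section~\ref{sec:related} of the appendix.

\smallskip
\noindent\textbf{Model Selection Capability of Our Method.} Suppose that a fraction $\rho$ of the labels is requested at random. Fitting a model of dimension $d$ to these labels leaves a total squared error of order $d/\rho$. A comparison of fitted models can therefore overlook errors of this size, which is too coarse for the oracle rates. Estimating only how much a second model would improve on the first is easier, and can be done to accuracy $d+\sqrt d/\rho$. This square-root saving is known from variance estimation \cite{Dicker14,KV18} and was used for bandits in \cite{FKL19}, under assumptions on the distribution of the features. We use a version that holds for every design. The saving would be lost if we then fitted the selected model to the same labels. We therefore also construct a forecaster which spends no more labels than the oracle and which does not amplify the error of a slightly wrong model.

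Section~\ref{sec:setup} gives the problem setup and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:roadmap} presents the roadmap of the proofs and the key technical results. Complete proofs are in the appendix.

\smallskip
\noindent\textbf{Notations.} Bold letters denote matrices, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $[n]=\{1,\dots,n\}$. A prefix of $S\subseteq[T]$ is a set $S\cap[t]$. The map $\clip$ projects $\RR$ onto $[-1,1]$. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for an absolute constant $C$, and $\lesssim_\alpha$ if $C$ may depend on $\alpha$. Unnumbered constants may differ between occurrences. For a failure probability $\delta\in(0,1)$ we put
\[
\Lambda=\log(MT/\delta),\qquad L=\lceil\log_2T\rceil,\qquad \lambda=T^{-2}.
\]
The symbols $\tO$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\Lambda$ and the constants of the margin condition. We assume $T\ge4$.

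\section{Problem Setup}\label{sec:setup}

\subsection{Selective Sampling with a Family of Linear Models}

The instances $x_1,\dots,x_T$ and the means $f_1,\dots,f_T\in[-1,1]$ are fixed in advance and are unknown to the learner. The labels $y_t\in\{-1,1\}$ are independent with $\E y_t=f_t$. Random instances are covered by conditioning on them. In round $t$ the learner sees $x_t$, predicts $\hat y_t\in\{-1,1\}$, and may then request $y_t$. We denote the number of requests by $N_T$. The regret to the Bayes classifier is
\[
R_T=\sum_{t=1}^T|f_t|\,\ind{\hat y_tf_t<0}.
\]
The learner knows $T$ and $M$ feature maps $\phi_m$ with values in the unit ball of $\RR^{d_m}$, where $1\le d_m\le T$. We call $m$ a model and write $\phi_{m,t}=\phi_m(x_t)$. Model $m$ is \emph{adequate} if some $\theta$ with $\|\theta\|\le T$ satisfies
\begin{equation}\label{eq:adequate}
\sum_{t=1}^T\big(f_t-\ip{\theta}{\phi_{m,t}}\big)^2\le d_m .
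\end{equation}
It is \emph{exact} if some such $\theta$ makes the left side zero. We assume that an adequate model $m^*$ exists, and we write $d=d_{m^*}$.

Condition \eqref{eq:adequate} also covers larger approximation errors. Add to the family copies of each map, padded with zeros to the dimensions $\min\{2^j,T\}\ge d_m$. This multiplies $M$ by $O(\log T)$. Our upper bounds then hold with $d$ replaced by the minimum over $m$ of $d_m$ plus the smallest value of the left side of \eqref{eq:adequate}.

\subsection{Margin Condition and Oracle Rates}

The difficulty of a sequence is described by
\[
T_\eps=|\{t:|f_t|\le\eps\}|,\qquad H_\rho=\sum_{t=1}^T\min\{1,\rho/|f_t|\}.
\]
The sequence has \emph{margin exponent} $\alpha>0$ if $T_\eps\le c_0T\eps^\alpha$ for all $\eps>0$, where $c_0\ge1$ is a constant. This is Tsybakov's condition for a fixed sequence. We define the oracle rates
\begin{equation}\label{eq:oracle}
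R^*(d)=d^{\frac{\alpha+1}{\alpha+2}}\,T^{\frac1{\alpha+2}},\qquad
N^*(d)=d^{\frac{\alpha}{\alpha+2}}\,T^{\frac2{\alpha+2}} .
\end{equation}
They equal $d/\eps$ and $d/\eps^2$ at $\eps=(d/T)^{1/(\alpha+2)}$, so that $R^*(d)=\sqrt{dN^*(d)}$.

\smallskip
\noindent\textbf{Minimax Lower Bound for a Known Model.} The following bound is of a standard type (see \cite{CN08,HY15}). Its short proof is included in Section~\ref{sec:proof-lower}.

\begin{proposition}\label{prop:oracle}
Let $\alpha>0$, let $2\le d\le 8^{-\alpha(\alpha+2)/2}\,T$, and let $Q\ge d$. There is one feature map of dimension $d$ with the following property. Consider the sequences with margin exponent $\alpha$ for which it is exact. Every algorithm with $\E N_T\le Q$ on all of them has, on one of them,
\[
\E R_T\gtrsim_\alpha R^*(d)+T(d/Q)^{(\alpha+1)/2}.
\]
\end{proposition}

Thus, even with a known model, the regret $R^*(d)$ cannot be improved, and regret $\tO(R^*(d))$ requires $\widetilde\Omega(N^*(d))$ labels.

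\section{Selective Sampling by Model Elimination and Importance Sampling}\label{sec:algorithm}

The algorithm has a parameter $\rho\in(0,1]$ and consists of layers $\ell\in[L]$. Layer $\ell$ has the margin scale and sampling rate
\[
\Delta_\ell=2^{-\ell},\qquad\rho_\ell=\min\{1,\rho/\Delta_\ell\}.
\]
Every round enters layer $1$. A layer either predicts the label or passes the round to the next layer. We denote by $S_\ell$ the set of rounds that reach layer $\ell$. Each layer runs its own copy of the two stages below. All random choices are made with independent seeds, and a layer uses a label only through the displayed formulas. The constants $C_0,C_1,C_2$ are sufficiently large absolute constants.

\smallskip
\noindent\textbf{Stage One: Eliminating Models.} Let $B=2\lceil C_0\Lambda\rceil+1$. For each $t\in S_\ell$, the layer tosses independent coins $a_t^{(1)},\dots,a_t^{(B)}\in\{0,1\}$ with mean $\rho_\ell$, and requests $y_t$ if one of them is $1$. After round $t$, let $I=S_\ell\cap[t]$ and let $\bK_m=(\ip{\phi_{m,s}}{\phi_{m,u}})_{s,u\in I}$. For every pair of models, define
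\begin{align}
\bPi^{m,m'}&=\lambda(\bK_m+\lambda\bI)^{-1}-\lambda(\bK_m+\bK_{m'}+\lambda\bI)^{-1},\label{eq:Pi}\\
Z^{m,m'}&=\operatorname*{median}_{i\in[B]}\ \frac1{\rho_\ell^2}\sum_{s,u\in I,\ s\ne u}\bPi^{m,m'}_{su}\,a^{(i)}_sy_s\,a^{(i)}_uy_u .\label{eq:Z}
\end{align}
Model $m$ is permanently \emph{eliminated} from the layer if some $m'\in[M]$, eliminated or not, satisfies
\begin{equation}\label{eq:test}
Z^{m,m'}>C_1\Big((d_m+d_{m'})\Lambda+\sqrt{d_{m'}}/\rho_\ell\Big).
\end{equation}
The \emph{class} of model $m$ is $\lceil\log_2d_m\rceil$. At the start, the layer orders the models by increasing class, and uniformly at random within each class. The \emph{active} model in a round is the first model in this order that was not eliminated before the round. A \emph{run} is the set of rounds of $S_\ell$ in which a given model is active.

To state the guarantee of this stage, we define the ridge residual of a sequence $v$ on a set $I$ by
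\begin{equation}\label{eq:ridge}
\cL_m(v;I)=\min_\theta\Big\{\sum_{s\in I}\big(v_s-\ip{\theta}{\phi_{m,s}}\big)^2+\lambda\|\theta\|^2\Big\}.
\end{equation}

\begin{theorem}\label{thm:elimination}
With probability at least $1-\delta/2$, the following hold in every layer $\ell$.
\begin{enumerate}
\item[(i)] The model $m^*$ is never eliminated. In particular, every active model has $d_m\le2d$.
\item[(ii)] In each class, $O(\Lambda)$ models are ever active.
\item[(iii)] If $m$ is active in round $t$, then $\cL_m(f;S_\ell\cap[t-1])\lesssim d\Lambda+\sqrt d/\rho_\ell$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Stage Two: Forecasting with the Active Model.} Consider a run of model $m$, and write $\phi_t=\phi_{m,t}$. Its first $\lceil\Lambda^3\sqrt{d_m}/(\rho\Delta_\ell)\rceil$ rounds are \emph{idle}. In an idle round the layer predicts $+1$ and performs only stage one. This prevents a layer from paying for a fine forecast when few rounds reach it. If all models have been eliminated, all further rounds are idle. Every round of layer $L$ is idle, since $1/\Delta_L\ge T$.

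The other rounds of the run are \emph{working} rounds, and they form a set $W$. Let $\omega_j=2^{j-L}$ for $0\le j\le L$, and let $W_0=W$. For $t\in W_j$ define
\begin{equation}\label{eq:levels}
\bA_{j,t}=\lambda\bI+\sum_{s\in W_j,\,s\le t}\phi_s\phi_s^\top,\qquad
\tau_{j,t}=\phi_t^\top\bA_{j,t}^{-1}\phi_t,\qquad
W_{j+1}=\{t\in W_j:\tau_{j,t}>\omega_j\}.
\end{equation}
These sets can be computed online. Since $\tau_{j,t}\le1$, the set $W_{L+1}$ is empty. The \emph{level} $j(t)$ is the largest $j$ with $t\in W_j$. The layer requests $y_t$ according to a coin $q_t\in\{0,1\}$ with mean
\begin{equation}\label{eq:p}
p_t=\min\{1,\kappa\,\omega_{j(t)}\},\qquad\kappa=C_2\Lambda/\Delta_\ell^2 .
\end{equation}
Its forecast in round $t$ is
\begin{equation}\label{eq:ghat}
\hat g_t=\clip\Big(\sum_{s\in W_{j(t)},\,s<t}\phi_t^\top\bA_{j(t),t}^{-1}\phi_s\,\frac{q_sy_s}{p_s}\Big).
\end{equation}
If $|\hat g_t|>\Delta_\ell$, the layer predicts the sign of $\hat g_t$. Otherwise it passes the round on. Algorithm~\ref{alg:main} summarizes the procedure, and Algorithm~\ref{alg:free} tunes $\rho$ from the number of requests. Both use a number of arithmetic operations polynomial in $M$, $T$ and $\log(1/\delta)$.

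\begin{algorithm}[!htbp]
\caption{Layered Selective Sampling with Parameters $\rho,\delta$}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\For{$\ell=1,\dots,L$}
\State Add $t$ to $S_\ell$. If $t$ is idle in layer $\ell$, predict $+1$ and leave the inner loop.
\State Compute $\hat g_t$ by \eqref{eq:ghat}. If $|\hat g_t|>\Delta_\ell$, predict its sign and leave the inner loop.
\EndFor
\State Toss the coins of the visited layers, and request $y_t$ if one of them is $1$.
\State In each visited layer, eliminate models by \eqref{eq:test}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{Selective Sampling without the Parameter $\rho$}\label{alg:free}
\begin{algorithmic}[1]
\For{epochs $i=0,1,2,\dots$}
\State Run a fresh copy of Algorithm~\ref{alg:main} with parameters $2^{-i},\delta/T$ until it has requested $4^i$ labels.
\EndFor
\end{algorithmic}
\end{algorithm}

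\section{Main Result}\label{sec:main}

The upper bound does not use the margin condition. It is proved in Section~\ref{sec:proof-main} of the appendix.

\begin{theorem}\label{thm:main}
Suppose that the family contains an adequate model of dimension $d$. For every $\rho\in(0,1]$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for all $\eps\in(0,1]$,
\begin{align}
R_T&\lesssim\Lambda^5\Big(\eps T_\eps+\frac d\eps+\frac{\sqrt d}\rho\Big),\label{eq:main-regret}\\
N_T&\lesssim\Lambda^7\Big(T_\eps+\frac d{\eps^2}+H_\rho\Big).\label{eq:main-labels}
\end{align}
The same holds if the algorithm, tuned for $T$, is run on a shorter sequence.
\end{theorem}

In each bound the first two terms give the oracle rate, and the third is the cost of model selection. The dimensions of the other models do not appear.

\begin{corollary}\label{cor:rates}
Suppose in addition that the sequence has margin exponent $\alpha$. Each of the following holds with probability at least $1-\delta$.
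\begin{enumerate}
\item[(a)] If $\alpha\le1$, Algorithm~\ref{alg:free} has $R_T=\tO(R^*(d))$ and $N_T=\tO(N^*(d))$.
\item[(b)] If $\alpha>1$ and $1\le Q\le T$, Algorithm~\ref{alg:main} with $\rho=Q/T$ has
\[
R_T=\tO\big(R^*(d)+T\sqrt d/Q\big),\qquad N_T=\tO\big(N^*(d)+Q\big).
\]
\end{enumerate}
\end{corollary}

Neither algorithm is given $m^*$, $d$, $\alpha$ or $c_0$. The next theorem shows that the additional term in (b) is necessary, even for an algorithm that is given $d$ and $\alpha$.

\begin{theorem}\label{thm:lower}
Let $\alpha>0$, let $T$ be sufficiently large in terms of $\alpha$, and let $2\le d\le T$ and $1\le Q\le T$. There is a family of one model of dimension $1$ and at most $T$ models of dimension $d$ with the following property. Suppose that an algorithm has $\E N_T\le Q$ on every sequence with margin exponent $\alpha$ for which the model of dimension $1$ is exact. Then
\[
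\E R_T\gtrsim_\alpha\frac{T}{(\log T)^{\alpha+1}}\,\min\Big\{1,\frac{\sqrt d}Q\Big\}
\]
on some sequence with margin exponent $\alpha$ for which a model of dimension $d$ is exact.
\end{theorem}

Let $\alpha>1$ and $N^*(1)\le Q\le T$. Consider the algorithms that use $\tO(N^*(d)+Q)$ labels whenever a model of dimension $d$ is exact, for every $d$. By Corollary~\ref{cor:rates} with $\delta=1/T$, Theorem~\ref{thm:lower} and Proposition~\ref{prop:oracle}, their optimal expected regret at dimension $d\ge2$, in the worst case over families of polynomial size, is
\[
\widetilde\Theta\Big(\min\big\{T,\ R^*(d)+T\sqrt d/Q\big\}\Big).
\]
At $Q=N^*(1)$ and $d=2$, this is of order $T^{\alpha/(\alpha+2)}$, while the oracle has regret of order $T^{1/(\alpha+2)}$. Hence \emph{both oracle rates can be attained for all such families if and only if $\alpha\le1$.}

\begin{table}[!htbp]
\centering
\caption{Guarantees for selective sampling, without logarithmic factors. In the second row the union of the models is treated as one class, $D=\max_md_m$, and $\mathfrak E$ is the eluder dimension of the union, which can be of order $\sum_md_m$. The first two rows also allow adaptively chosen instances; see Remark~\ref{rem:adaptive}.}\label{table:comparison}
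\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Work}&\textbf{Model}&\textbf{Regret}&\textbf{Labels}\\\hline
Dekel et al.~\cite{DGS12}&known&$\eps T_\eps+d/\eps$&$T_\eps+d^2/\eps^2$\\\hline
Sekhari et al.~\cite{SSSW23}&unknown&$\eps T_\eps+D/\eps$&$T_\eps+D\,\mathfrak E/\eps^2$\\\hline
Wang et al.~\cite{WADSG21}&unknown&\begin{tabular}{@{}c@{}}polynomial in $M$, with a larger\\ power of the complexity\end{tabular}&polynomial in $M$\\\hline
Theorem~\ref{thm:main}&unknown&$\eps T_\eps+d/\eps+\sqrt d/\rho$&$T_\eps+d/\eps^2+H_\rho$\\\hline
\end{tabular}
\end{table}

Table~\ref{table:comparison} compares Theorem~\ref{thm:main} with earlier guarantees. Two features of our bounds have precedents. A trade-off of the form $T/Q$ between mistakes and labels is familiar from label-efficient prediction with finitely many experts \cite{HP97}. The value $\alpha=1$ is the point at which the star number starts to affect the minimax label complexity of a known class \cite{HY15}. What is new is the adaptation to the dimension at the oracle rates and the exact dependence $\sqrt d$ in the trade-off.

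\begin{remark}[Nested families]\label{rem:nested}
The upper bounds apply to nested families, but the family in Theorem~\ref{thm:lower} is not nested. For $d=2$, all the sequences in its proof are realized by a single model of dimension $O(Q)$ that contains the model of dimension $1$: take the baseline feature and the features of all the blocks. With $Q=\tO(N^*(1))$, the regret $\widetilde\Omega(T/Q)$ exceeds $R^*(Q)$ by a power of $T$ when $\alpha^2-\alpha-4>0$. So two nested models already rule out the oracle rates for $\alpha>(1+\sqrt{17})/2$. For nested families we do not settle the range $1<\alpha\le(1+\sqrt{17})/2$.
\end{remark}

\begin{remark}[Adaptive instances]\label{rem:adaptive}
The assumption that the instances are fixed in advance cannot be dropped. Let $Q$ be an integer, and present the basis vector $e_{\min\{j,2Q\}+1}$ after $j$ requests. In one environment every mean is $1/2$. In the other, the first $2Q$ vectors have deterministic labels, drawn independently with mean $1/2$, and the last has mean $1/2$. The observations have the same law in both. If $\E N_T\le Q$ in the first environment, then $N_T<2Q$ with probability at least $1/2$. In the second, each round before request number $2Q$ costs at least $1/4$ in conditional expectation. So $\E R_T\ge T/8$ in dimension $2Q+1$. A related adversary appears in \cite{MZ21}.
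\end{remark}

\section{Roadmap of Proofs}\label{sec:roadmap}

Section~\ref{sec:residual} introduces the properties of the ridge residual that both stages use. Section~\ref{sec:key} states the key results, and Section~\ref{sec:strategies} discusses the proof strategies.

\subsection{Ridge Residual}\label{sec:residual}

Let $\cL_{m,m'}$ be the residual \eqref{eq:ridge} for the concatenated map $(\phi_m,\phi_{m'})$. Solving the minimization gives $\cL_m(v;I)=\lambda v_I^\top(\bK_m+\lambda\bI)^{-1}v_I$. Therefore
\begin{equation}\label{eq:gap}
G^{m,m'}:=y_I^\top\bPi^{m,m'}y_I=\cL_m(y;I)-\cL_{m,m'}(y;I)
\end{equation}
is the improvement that $m'$ would bring to $m$ if all labels were known. This is the quantity that \eqref{eq:Z} estimates. The residual is nondecreasing in $I$. Since $\lambda T^2=1$, condition \eqref{eq:adequate} gives, for all $I$ and $m$,
\begin{equation}\label{eq:true-residual}
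\cL_{m,m^*}(f;I)\le\cL_{m^*}(f;I)\le2d .
\end{equation}

Let $\xi_t=y_t-f_t$ and $\delta'=\delta/(20M^2T^2)$, so that $\log(1/\delta')\lesssim\Lambda$. We draw all seeds of the algorithm in advance. A quantity indexed by $t$ is \emph{predictable} if it is a function of the seeds and of $y_1,\dots,y_{t-1}$. A set is predictable if its indicator is. The sets $S_\ell$, and the sets $W_j$ of a given layer and model, are predictable.

\begin{lemma}\label{lem:ridge}
Let $S$ be predictable. Let $\cL$ be the ridge residual of a fixed feature sequence $\psi_t\in\RR^p$ with $\|\psi_t\|^2\le2$. With probability at least $1-\delta'$, every prefix $I$ of $S$ satisfies
\[
\tfrac12\cL(f;I)-Cp\Lambda\ \le\ \cL(y;I)-\sum_{s\in I}\xi_s^2\ \le\ \tfrac32\cL(f;I)+Cp\Lambda .
\]
\end{lemma}

\subsection{Detailed Roadmap and Key Results}\label{sec:key}

Theorem~\ref{thm:main} rests on three results.

First, the statistic of stage one is accurate for every design and every label vector. Together with Lemma~\ref{lem:ridge}, this gives Theorem~\ref{thm:elimination}.

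\begin{lemma}\label{lem:quadratic}
Let $0\preceq\bPi\preceq\bI$ have rank at most $p$, where $p\ge1$. Let $y$ be a fixed sign vector and let $G=y^\top\bPi y$. Let $a_s\in\{0,1\}$ be independent with mean $\nu>0$. With probability at least $3/4$,
\[
\Big|\frac1{\nu^2}\sum_{s\ne u}\bPi_{su}a_sy_sa_uy_u-G\Big|\le\frac G2+\frac{3p}2+\frac{19\sqrt p}\nu .
\]
\end{lemma}

Second, the forecast of stage two is uniformly close to a forecast with small total squared error. For a working round $t$, let $g_t$ be the right side of \eqref{eq:ghat} with every ratio $q_s/p_s$ replaced by $1$. The learner cannot compute $g_t$, because it uses all past labels.

\begin{theorem}\label{thm:forecast}
With probability at least $1-\delta/2$, the following hold in every layer $\ell$. For each run with model $m$, nonempty working set $W$ and last round $t_W$,
\begin{align}
\max_{t\in W}|\hat g_t-g_t|&\le\Delta_\ell/2,\label{eq:uniform}\\
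\sum_{t\in W}(g_t-f_t)^2&\lesssim\Lambda\,\cL_m(f;S_\ell\cap[t_W-1])+d_m\Lambda^2,\label{eq:squared}\\
\sum_{t\in W}p_t&\lesssim d_m\Lambda^3/\Delta_\ell^2 .\label{eq:budget}
\end{align}
Moreover, the number $N^{(\ell)}$ of labels requested by the layer is $O(\Lambda+\Lambda\rho_\ell|S_\ell|+\sum_tp_t)$, where the sum is over all its working rounds.
\end{theorem}

Third, summing over the runs gives a guarantee for a whole layer in terms of the unknown $d$.

\begin{theorem}\label{thm:layer}
There is an absolute constant $C_3$ such that, with
\[
E_\ell=C_3\Lambda^4\big(d+\sqrt d\,\Delta_\ell/\rho\big),
\]
the following hold in every layer $\ell$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Every working round has $|\hat g_t-g_t|\le\Delta_\ell/2$. The sum of $(g_t-f_t)^2$ over the working rounds is at most $E_\ell$.
\item[(b)] There are $O(\Lambda^4\sqrt d/(\rho\Delta_\ell))$ idle rounds.
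\item[(c)] $N^{(\ell)}\lesssim\Lambda+\Lambda\rho_\ell|S_\ell|+\min\{\Lambda^4d/\Delta_\ell^2,\ (\rho|S_\ell|/\Lambda)^2\}$.
\end{enumerate}
\end{theorem}

A mistake made with $|\hat g_t|>\Delta_\ell$ costs at most $(g_t-f_t)^2/(2\Delta_\ell)$. So layer $\ell$ has regret of order $E_\ell/\Delta_\ell$, which is $\tO(d/\Delta_\ell+\sqrt d/\rho)$. The rates $\rho_\ell$ are chosen to make the second term the same at every scale. Summing over the layers with $\Delta_\ell\gtrsim\eps$, and treating the deeper layers together, proves Theorem~\ref{thm:main}.

\subsection{Proof Strategies}\label{sec:strategies}

The division into layers follows Auer \cite{Auer02}, and sampling in inverse proportion to the margin goes back to \cite{CGZ06}. Choosing a random survivor, so that there are only logarithmically many changes, is the device of randomized paging \cite{Fiat91}. Three further points are specific to our analysis.

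First, the two sources of randomness are separated. Given all the labels, each layer estimates fixed linear and quadratic forms from independent coins. Given all the coins, the label noise is a martingale difference sequence. We never need a pointwise confidence interval for the label noise, which could lose a factor $\sqrt d$ on sets that depend on past labels.

Second, sampling by online leverage scores \cite{CMP16} does not by itself give the uniform bound \eqref{eq:uniform}. An instance can have much larger leverage than the instances from which it is predicted. The sets \eqref{eq:levels} send such an instance to a smaller set that is sampled more densely. The instance also stays in every set that it has visited. Its forecast is thus covered by the regret bound of an online regression algorithm, and the approximation error in \eqref{eq:squared} is multiplied only by $\Lambda$.

Third, the lower bound must hide a signal of dimension $d$ from about $\sqrt d$ adaptive requests while preserving the margin. A Gaussian prior would produce too many means near zero. We use features and parameters that both have about $\sqrt d$ nonzero entries, so that their inner products are small integers.

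\section{Conclusion}

We determined the cost of model selection in selective sampling with general families of linear models, up to logarithmic factors. The oracle regret and label complexity are attainable together exactly when the margin exponent is at most one. Above this threshold, $Q$ additional labels leave an additional regret of order $T\sqrt d/Q$. We have not optimized the logarithmic factors, and the location of the threshold for nested families remains open.

\newpage
\begin{appendices}

Section~\ref{sec:tools} lists the known results that we use. Sections~\ref{sec:proofs} and~\ref{sec:proof-elimination} prove the upper bounds, Section~\ref{sec:proof-lower} proves the lower bounds, and Section~\ref{sec:related} reviews related work. The proofs of the upper bounds use only that there are at most $T$ rounds.

\section{Mathematical Tools}\label{sec:tools}

Each $\xi_t$ is centered, lies in an interval of length $2$, and is independent of the seeds and the earlier labels. It is therefore conditionally $1$-sub-Gaussian. The following is the self-normalized bound of \cite{APS11}, combined with the Cauchy--Schwarz inequality.

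\begin{theorem}[{\cite[Theorem 1]{APS11}}]\label{thm:selfnorm}
Let $v_t\in\RR^p$ be predictable with $\|v_t\|\le2$. Put $\beta_p=p\log(1+4T/\lambda)+2\log(1/\delta')$, so that $1\le\beta_p\lesssim p\Lambda$. With probability at least $1-\delta'$, for all $t\le T$ and $w\in\RR^p$,
\[
\Big(\sum_{s\le t}\xi_s\ip{w}{v_s}\Big)^2\le\beta_p\Big(\lambda\|w\|^2+\sum_{s\le t}\ip{w}{v_s}^2\Big).
\]
\end{theorem}

\begin{theorem}[{\cite{Vovk01,AW01}; see \cite[Sections 11.7 and 11.8]{CL06}}]\label{thm:vaw}
Let $\phi_1,\dots,\phi_n$ lie in the unit ball of $\RR^p$ and let $|y_t|\le1$. Put $\bA_t=\lambda\bI+\sum_{s\le t}\phi_s\phi_s^\top$ and $h_t=\phi_t^\top\bA_t^{-1}\sum_{s<t}\phi_sy_s$. Then $\sum_t\phi_t^\top\bA_t^{-1}\phi_t\le p\log(1+n/\lambda)$, and
\[
\sum_{t\le n}(h_t-y_t)^2\le\min_\theta\Big\{\sum_{t\le n}(y_t-\ip\theta{\phi_t})^2+\lambda\|\theta\|^2\Big\}+p\log(1+n/\lambda).
\]
\end{theorem}

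We also use the inequalities of Hoeffding, Bernstein and Pinsker. Finally, a sum $X$ of independent Bernoulli variables has $\E e^X\le e^{2\E X}$, so that
\begin{equation}\label{eq:chernoff}
\PP(X\ge2\E X+u)\le e^{-u}.
\end{equation}

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Theorem~\ref{thm:layer}, and set $S_\ell=\emptyset$ for $\ell>L$. The definitions give $E_{\ell-1}\le2E_\ell$ and
\begin{equation}\label{eq:rhoE}
\rho_\ell E_\ell\lesssim\Lambda^4d .
\end{equation}
We first claim that
\begin{equation}\label{eq:leak}
\sum_{t\in S_\ell:\ |f_t|>6\Delta_\ell}f_t^2\le8E_\ell .
\end{equation}
For $\ell=1$ the sum is empty. For $\ell\ge2$, a round $t\in S_\ell$ is a working round of layer $\ell-1$. In that layer $|\hat g_t|\le2\Delta_\ell$, and hence $|g_t|\le3\Delta_\ell$. If $|f_t|>6\Delta_\ell$, then $f_t^2\le4(g_t-f_t)^2$. Part (a) for layer $\ell-1$ now gives \eqref{eq:leak}.

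Fix $\eps\in(0,1]$, and let $\ell^*$ be the smallest positive integer with $6\cdot2^{-\ell^*}\le\eps$. Then
\[
\sum_{\ell<\ell^*}\Delta_\ell^{-1}\lesssim\eps^{-1},\qquad\sum_{\ell<\ell^*}\Delta_\ell^{-2}\lesssim\eps^{-2}.
\]

\textbf{Regret.} By \eqref{eq:leak}, the rounds that reach layer $\ell^*$ cost at most
\[
\sum_{t\in S_{\ell^*}}|f_t|\le\eps T_\eps+8E_{\ell^*}/\eps\lesssim\eps T_\eps+\Lambda^4\big(d/\eps+\sqrt d/\rho\big).
\]
Every other round is predicted by a layer $\ell<\ell^*$. If it is a working round of that layer, then $g_t$ has the sign of $\hat y_t$ and $|g_t|>\Delta_\ell/2$. When $\hat y_tf_t<0$, it follows that
\[
(g_t-f_t)^2=(|g_t|+|f_t|)^2\ge4|g_t||f_t|\ge2\Delta_\ell|f_t| .
\]
These rounds therefore cost at most $E_\ell/(2\Delta_\ell)$. By part (b), the idle rounds with $|f_t|\le6\Delta_\ell$ cost $O(\Lambda^4\sqrt d/\rho)$. By \eqref{eq:leak}, the other idle rounds cost at most $8E_\ell/(6\Delta_\ell)$. So the regret of layer $\ell$ is $O(\Lambda^4(d/\Delta_\ell+\sqrt d/\rho))$. Summing over the layers $\ell<\ell^*$, of which at most $L\lesssim\Lambda$ are nonempty, proves \eqref{eq:main-regret}.

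\textbf{Labels in the layers $\ell<\ell^*$.} By \eqref{eq:leak}, $|S_\ell|\le T_{6\Delta_\ell}+E_\ell/\Delta_\ell^2$. If $|f_t|\le6\Delta_\ell$, then $\rho_\ell\le6\min\{1,\rho/|f_t|\}$. Hence $\rho_\ell T_{6\Delta_\ell}\le6H_\rho$. Part (c) and \eqref{eq:rhoE} give $N^{(\ell)}\lesssim\Lambda H_\rho+\Lambda^5d/\Delta_\ell^2$. These layers together request $O(\Lambda^2H_\rho+\Lambda^5d/\eps^2)$ labels.

\textbf{Labels in the layers $\ell\ge\ell^*$.} For these layers \eqref{eq:leak} gives
\begin{equation}\label{eq:deep}
|S_\ell|\le T_\eps+8E_\ell/\eps^2 .
\end{equation}
In particular $|S_{\ell^*}|\lesssim U+V$, where $U=T_\eps+\Lambda^4d/\eps^2$ and $V=\Lambda^4\sqrt d/(\rho\eps)$. All requests of these layers are made in rounds of $S_{\ell^*}$. If $V\le U$, there are thus $O(U)$ of them. If $V>U$, then $|S_\ell|\le|S_{\ell^*}|\lesssim V$, and so
\[
(\rho|S_\ell|/\Lambda)^2\lesssim\Lambda^6d/\eps^2 .
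\]
Also $\rho_\ell|S_\ell|\lesssim U$ by \eqref{eq:rhoE} and \eqref{eq:deep}. Part (c) gives $N^{(\ell)}\lesssim\Lambda T_\eps+\Lambda^6d/\eps^2$. Summing over at most $L$ layers proves \eqref{eq:main-labels}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Constants in this proof may depend on $c_0$. Take $\eps=(d/T)^{1/(\alpha+2)}$. Then
\[
\eps T_\eps+d/\eps\lesssim R^*(d),\qquad T_\eps+d/\eps^2\lesssim N^*(d).
\]
Let $\bar\alpha=\min\{\alpha,1\}$. We have $T_u\le c_0Tu^{\bar\alpha}$ for all $u>0$. For $\rho\ge1/T$, grouping the rounds by the size of $|f_t|$ gives
\begin{equation}\label{eq:H}
H_\rho\le T_\rho+\sum_{j=1}^L2^{1-j}\,T_{2^j\rho}\lesssim\Lambda T\rho^{\bar\alpha}.
\end{equation}
With $\rho=Q/T$, Theorem~\ref{thm:main} now gives (b).

For (a), note that epoch $i$ starts only if $4^{i-1}\le T$. So there are at most $2+\log_4T\le T$ epochs, and each has $2^{-i}\ge1/T$. Given the history before an epoch, the remaining labels are independent with means $f_t$. The model $m^*$ is adequate for the remaining sequence, and $T_\eps$ and $H_\rho$ can only decrease. With probability at least $1-\delta$, Theorem~\ref{thm:main} thus holds for the copy started in every epoch, imagined to continue to round $T$.

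If $4^i\ge N^*(d)\ge T^{2/(\alpha+2)}$, then $T2^{-i\alpha}\le T^{2/(\alpha+2)}\le N^*(d)$. By \eqref{eq:main-labels} and \eqref{eq:H}, the copy of epoch $i$ then requests $O(\Lambda^8N^*(d))$ labels. Every completed epoch therefore has $4^i\lesssim\Lambda^8N^*(d)$, and so does the last epoch. Summing over the epochs gives $N_T\lesssim\Lambda^8N^*(d)$ and
\[
R_T\lesssim\Lambda^5\sum_i\big(R^*(d)+2^i\sqrt d\big)\lesssim\Lambda^6R^*(d)+\Lambda^9\sqrt{dN^*(d)}\lesssim\Lambda^9R^*(d).\qedhere
\]
\end{proof}

\subsection{Proofs for Results in Section~\ref{sec:key}}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
We work on the events of Theorems~\ref{thm:elimination} and~\ref{thm:forecast}. There are at most $L+1$ classes, so a layer has $O(\Lambda^2)$ runs. Summing a geometric series over the classes shows that, for $D\ge1$, the runs with $d_m\le D$ satisfy
\begin{equation}\label{eq:geometric}
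\sum d_m\lesssim\Lambda D,\qquad\sum\sqrt{d_m}\lesssim\Lambda\sqrt D .
\end{equation}
By \eqref{eq:squared} and Theorem~\ref{thm:elimination}(i) and (iii), each run has squared error $O(d\Lambda^2+\Lambda\sqrt d/\rho_\ell)$. Since $1/\rho_\ell\le1+\Delta_\ell/\rho$, this and \eqref{eq:uniform} prove (a). A run has at most $2\Lambda^3\sqrt{d_m}/(\rho\Delta_\ell)$ idle rounds, so \eqref{eq:geometric} with $D=2d$ proves (b).

For (c), we may assume that the layer has a working round. Let $D$ be the largest dimension of a run that has one. By \eqref{eq:budget} and \eqref{eq:geometric}, $\sum_tp_t\lesssim\Lambda^4D/\Delta_\ell^2$. We have $D\le2d$. The run of dimension $D$ has completed its idle rounds, so also $\Lambda^3\sqrt D/(\rho\Delta_\ell)\le|S_\ell|$. These two bounds on $D$ give the two terms of the minimum. The last statement of Theorem~\ref{thm:forecast} completes the proof.
\end{proof}

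\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
\textbf{The sampling budget.} We have $\omega_0|W_0|\le1$. For $j\ge1$, definition \eqref{eq:levels} and Theorem~\ref{thm:vaw} give
\[
\omega_j|W_j|=2\omega_{j-1}|W_j|\le2\sum_{t\in W_{j-1}}\tau_{j-1,t}\lesssim d_m\Lambda .
\]
Hence $\sum_{t\in W}p_t\le\kappa\sum_j\omega_j|W_j|\lesssim\kappa d_m\Lambda^2$, which is \eqref{eq:budget}.

\textbf{Uniform approximation.} Fix $\ell$. Condition on all labels, on the seeds of the earlier layers, and on the stage-one seeds of layer $\ell$. This fixes $S_\ell$, the runs, the levels and the probabilities $p_s$. The coins $q_s$ remain independent.

Fix a working round $t$ and put $j=j(t)$. For $s\in W_j$ with $s<t$, let $c_s=\phi_t^\top\bA_{j,t}^{-1}\phi_s$. Since $\sum_s\phi_s\phi_s^\top\preceq\bA_{j,t}$ and $t\notin W_{j+1}$,
\begin{equation}\label{eq:c2}
\sum_sc_s^2\le\tau_{j,t}\le\omega_j .
\end{equation}
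Next, $j(s)\ge j$, so $W_{j(s)}\subseteq W_j$ and $\bA_{j(s),s}\preceq\bA_{j,t}$. Therefore $\phi_s^\top\bA_{j,t}^{-1}\phi_s\le\tau_{j(s),s}\le\omega_{j(s)}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cmax}
|c_s|\le\sqrt{\omega_j\omega_{j(s)}}\le\omega_{j(s)} .
\end{equation}
Clipping is a contraction, so $|\hat g_t-g_t|\le|\sum_sc_sy_s(q_s/p_s-1)|$. The terms with $p_s=1$ vanish. The others have $p_s=\kappa\omega_{j(s)}\ge\kappa\omega_j$. They are independent and centered. By \eqref{eq:cmax} each is at most $1/\kappa$ in absolute value, and by \eqref{eq:c2} their variances sum to at most $1/\kappa$. Bernstein's inequality gives
\[
\PP\big(|\hat g_t-g_t|>\Delta_\ell/2\big)\le2\exp(-\kappa\Delta_\ell^2/10)\le\delta'
\]
when $C_2$ is large. A union bound over $\ell$ and $t$ gives \eqref{eq:uniform}.

\textbf{Squared error.} Fix a layer $\ell$, a model $m$ and a level $j$. The model has at most one run in the layer; if it has none, let $W_j=\emptyset$. For $t\in W_j$ put
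\[
g_{j,t}=\clip\Big(\phi_t^\top\bA_{j,t}^{-1}\sum_{s\in W_j,\,s<t}\phi_sy_s\Big),
\]
so that $g_t=g_{j(t),t}$. For a prefix $I$ of $W_j$, let $X_I=\sum_{t\in I}(g_{j,t}-f_t)^2$. Clipping does not increase the squared loss on $y_t$. By Theorem~\ref{thm:vaw} and Lemma~\ref{lem:ridge}, with probability at least $1-\delta'$, every such prefix satisfies
\[
X_I-2\sum_{t\in I}\xi_t(g_{j,t}-f_t)=\sum_{t\in I}(g_{j,t}-y_t)^2-\sum_{t\in I}\xi_t^2\le\tfrac32\cL_m(f;I)+Cd_m\Lambda .
\]
Apply Theorem~\ref{thm:selfnorm} to the predictable scalars $\ind{t\in W_j}(g_{j,t}-f_t)$. With probability at least $1-\delta'$, every such prefix also satisfies
\[
2\sum_{t\in I}\xi_t(g_{j,t}-f_t)\le2\sqrt{\beta_1(1+X_I)}\le X_I/2+3\beta_1 .
\]
Hence $X_I\le3\cL_m(f;I)+Cd_m\Lambda$. Take $I=W_j\cap[t_W-1]$, which is contained in $S_\ell\cap[t_W-1]$, and sum over the $L+1$ levels. The last round $t_W$ adds at most $4$. This proves \eqref{eq:squared}.

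\textbf{Number of requests.} Given the labels and the seeds of the earlier layers, the stage-one coins of layer $\ell$ are independent, and their sum has mean $B\rho_\ell|S_\ell|$. Under the conditioning used for \eqref{eq:uniform}, the coins $q_t$ are independent, and their sum has mean $\sum_tp_t$. Apply \eqref{eq:chernoff} to both sums with $u=\log(1/\delta')$.

In total we have excluded at most $LT+2LM(L+1)+2L\le10M^2T^2$ events, each of probability at most $\delta'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ridge}}

\begin{proof}
Let $J(\theta)=\sum_{s\in I}(f_s-\ip\theta{\psi_s})^2+\lambda\|\theta\|^2$. Expanding the square gives
\[
\cL(y;I)-\sum_{s\in I}\xi_s^2=\min_\theta\Big\{J(\theta)+2\sum_{s\in I}\xi_s\big(f_s-\ip\theta{\psi_s}\big)\Big\}.
\]
Apply Theorem~\ref{thm:selfnorm} to $v_s=\ind{s\in S}(f_s,\psi_s)\in\RR^{p+1}$ and $w=(1,-\theta)$. With probability at least $1-\delta'$, for all prefixes $I$ and all $\theta$,
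\[
2\Big|\sum_{s\in I}\xi_s\big(f_s-\ip\theta{\psi_s}\big)\Big|\le2\sqrt{\beta_{p+1}(J(\theta)+1)}\le J(\theta)/2+3\beta_{p+1}.
\]
Both inequalities follow, since $\min_\theta J(\theta)=\cL(f;I)$.
\end{proof}

\section{Proofs for Model Elimination}\label{sec:proof-elimination}

\begin{proof}[Proof of Theorem~\ref{thm:elimination}]
Both matrices on the right of \eqref{eq:Pi} lie between $0$ and $\bI$, and the first dominates the second. Their difference equals $\lambda(\bK_m+\lambda\bI)^{-1}\bK_{m'}(\bK_m+\bK_{m'}+\lambda\bI)^{-1}$. So $0\preceq\bPi^{m,m'}\preceq\bI$, and its rank is at most $d_{m'}$.

Fix $\ell$, and condition on all labels and on the seeds of the earlier layers. This fixes $S_\ell$ and the matrices \eqref{eq:Pi}. For a given prefix and pair of models, the $B$ statistics in \eqref{eq:Z} are then independent. By Lemma~\ref{lem:quadratic} and Hoeffding's inequality,
\begin{equation}\label{eq:ZG}
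|Z^{m,m'}-G^{m,m'}|\le\tfrac12G^{m,m'}+\tfrac32d_{m'}+19\sqrt{d_{m'}}/\rho_\ell
\end{equation}
except with probability $e^{-B/8}\le\delta'$, when $C_0$ is large. We assume \eqref{eq:ZG} for all layers, prefixes and pairs. We also assume the conclusion of Lemma~\ref{lem:ridge} for every $S_\ell$ and for every model and concatenated pair of models. By \eqref{eq:gap}, each prefix $I$ of $S_\ell$ then satisfies
\begin{align}
G^{m,m'}&\le\tfrac32\cL_m(f;I)+C(d_m+d_{m'})\Lambda,\label{eq:G-upper}\\
G^{m,m'}&\ge\tfrac12\cL_m(f;I)-\tfrac32\cL_{m,m'}(f;I)-C(d_m+d_{m'})\Lambda .\label{eq:G-lower}
\end{align}
The constant $C$ here does not depend on $C_1$.

For (i), inequalities \eqref{eq:true-residual} and \eqref{eq:G-upper} give $G^{m^*,m'}\lesssim(d+d_{m'})\Lambda$ for every $m'$. By \eqref{eq:ZG}, the test \eqref{eq:test} never eliminates $m^*$ when $C_1$ is large. An active model therefore has class at most that of $m^*$, and so $d_m\le2d$.

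For (iii), let $m$ be active in round $t$ and let $I=S_\ell\cap[t-1]$. We may assume that $I$ is nonempty. The test \eqref{eq:test} with $m'=m^*$ did not eliminate $m$ on $I$. By \eqref{eq:ZG} and $d_m\le2d$, we have $G^{m,m^*}\lesssim d\Lambda+\sqrt d/\rho_\ell$. Now \eqref{eq:G-lower} and \eqref{eq:true-residual} give the claim.

For (ii), note that the elimination times in layer $\ell$ do not depend on the random order of that layer. Condition on these times, with the value $\infty$ for a model that is never eliminated. Rank the models of a class by elimination time, breaking ties by index. A model can become active only if it outlives all its predecessors in the class, so it is a record of a uniformly random permutation. The number $X$ of records among $n\le M$ elements is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$. Hence $\E2^X=\prod_{i\le n}(1+1/i)\le M+1$. By Markov's inequality, $X\le\log_2((M+1)/\delta')\lesssim\Lambda$ except with probability $\delta'$.

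In total we have excluded at most $LTM^2+L(M+M^2)+L(L+1)\le10M^2T^2$ events, each of probability at most $\delta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Let $\bA$ be $\bPi$ with its diagonal set to zero. Write $a_sy_s/\nu=y_s+\zeta_s$. The $\zeta_s$ are independent and centered, with variance at most $1/\nu$. The statistic is $Z=(y+\zeta)^\top\bA(y+\zeta)$, so
\[
\E Z=G-\operatorname{tr}\bPi,\qquad Z-\E Z=2y^\top\bA\zeta+\zeta^\top\bA\zeta .
\]
The last two terms are uncorrelated because $\bA$ has zero diagonal. Since $\bPi^2\preceq\bPi$ and $\operatorname{tr}\bPi\le p$,
\[
\|\bA\|_F^2\le\|\bPi\|_F^2\le p,\qquad\|\bA y\|^2\le2\|\bPi y\|^2+2\sum_s\bPi_{ss}^2\le2(G+p).
\]
Therefore
\[
\operatorname{Var}Z\le\frac{4\|\bA y\|^2}\nu+\frac{2\|\bA\|_F^2}{\nu^2}\le\frac{8(G+p)}\nu+\frac{2p}{\nu^2}.
\]
By Chebyshev's inequality, with probability at least $3/4$,
\[
|Z-\E Z|\le\sqrt{\frac{32(G+p)}\nu}+\frac{\sqrt{8p}}\nu\le\frac{G+p}2+\frac{16}\nu+\frac{3\sqrt p}\nu .
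\]
Adding $|\E Z-G|\le p$ and using $p\ge1$ proves the lemma.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:proof-lower}

All the sequences used below satisfy the margin condition with $c_0=1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_1\in(0,1/2]$ be the absolute constant of Lemma~\ref{lem:hidden} below. Put
\[
k=\lceil3\log_2T\rceil,\quad\gamma=\frac1{8k},\quad r=\lfloor\sqrt{d-1}\rfloor,\quad n=\lfloor c_1r\rfloor,\quad T'=\lfloor\gamma^\alpha T\rfloor,\quad J=\Big\lceil\frac{50Q}{n+1}\Big\rceil .
\]
Since $n+1\ge c_1r\ge c_1\sqrt d/2$, we have $1/J\gtrsim\min\{1,\sqrt d/Q\}$. It suffices to prove $\E R_T\gtrsim\gamma T'/J$. We first assume $J\le T'$ and put $b=\lfloor T'/J\rfloor\ge T'/(2J)$.

\textbf{The family.} The first $Jb$ rounds form $J$ consecutive blocks of length $b$. An instance in block $i$ is a triple $(i,z,\sigma)$ with $z\in[r]^r$ and $\sigma\in\{-1,1\}^r$. We call the elements of $[r]^2$ cells, and say that this instance contains the $r$ cells $(j,z_j)$. Let
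\[
\psi(i,z,\sigma)=\sum_{j=1}^r\sigma_j\,e_{(j,z_j)}\in\RR^{r^2}.
\]
All later rounds present a dummy instance. The baseline feature $\phi_0$ equals $\gamma$ in the blocks and $1$ on the dummy instance. For $i\in[J]$ let
\[
\phi_i(x)=\frac1{\sqrt2}\Big(\phi_0(x),\ \ind{x\text{ is in block }i}\frac{\psi(x)}{\sqrt r}\Big),
\]
padded with zeros to dimension $d$. All features have norm at most $1$.

\textbf{The environments.} Draw $(z,\sigma)$ independently and uniformly in every round of every block, and write $\psi_t=\psi(x_t)$. Under $\PP_0$, the means are $f_t=\phi_0(x_t)$. Every such sequence has margin exponent $\alpha$, and every model is exact for it. Hence $\E_0N_T\le Q$. Some block $i$ receives at most $Q/J\le(n+1)/50$ requests in expectation, and we fix this block.

Under $\PP_1$, draw $\theta\in\{-1,0,1\}^{r^2}$ independently of the instances. Its entries are independent, and each takes each of the values $\pm1$ with probability $1/(2r)$. In block $i$ set
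\begin{equation}\label{eq:alternative}
f_t=\chi\big(\gamma+2\gamma\ip\theta{\psi_t}\big),
\end{equation}
where $\chi$ projects onto $[-1/2,1/2]$. Outside this block the means are unchanged.

Let $U_t$ be the number of cells of $x_t$ on which $\theta$ is nonzero. It is binomial with parameters $r$ and $1/r$, so
\begin{equation}\label{eq:U}
\PP(U_t>k)\le\frac1{(k+1)!}\le2^{-k}\le T^{-3}.
\end{equation}
Call the draw \emph{valid} if $U_t\le k$ throughout block $i$. This has probability at least $0.99$ for large $T$. For a valid draw the projection in \eqref{eq:alternative} has no effect, because $\gamma(1+2k)\le1/2$. Model $i$ is then exact, with the parameter $\sqrt2(1,2\gamma\sqrt r\,\theta)$ of squared norm at most $2+T^{3/2}\le T^2$. Every mean in a block is an odd multiple of $\gamma$. Thus $T_\eps=0$ for $\eps<\gamma$, and $T_\eps\le T'\le T\eps^\alpha$ for $\gamma\le\eps<1$. So the sequence has margin exponent $\alpha$.

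Let $F$ be the number of rounds of block $i$ with $f_t\le-\gamma$. Under $\PP_1$, each round has this property with probability at least $\frac12\PP(U_t=1)\ge1/(2e)$. Since $F\le b$,
\begin{equation}\label{eq:flips}
\PP_1(F\ge b/12)\ge\frac1{2e}-\frac1{12}\ge0.1 .
\end{equation}

\textbf{The regret.} Let $\mathcal A$ be the event that, in block $i$, the algorithm makes at most $n$ requests and predicts $-1$ fewer than $b/24$ times. If $\E_0R_T\ge\gamma b/1200$, then some baseline sequence proves the theorem. Otherwise Markov's inequality, applied to the requests and to the predictions, gives $\PP_0(\mathcal A)\ge0.96$.

The seed of the algorithm and the history before block $i$ have the same law under $\PP_0$ and $\PP_1$. They are independent of $\theta$ and of the instances of block $i$. Given them, $\mathcal A$ is determined by the instances of the block and the first $n$ labels requested in it. Lemma~\ref{lem:hidden} therefore gives $\PP_1(\mathcal A)\ge0.94$. By \eqref{eq:flips}, with $\PP_1$-probability at least $0.03$, the draw is valid, $\mathcal A$ holds and $F\ge b/12$. In that case $R_T\ge\gamma b/24$. Hence some valid draw has $\E R_T\gtrsim\gamma b$, as required.

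If $J>T'$, it suffices to prove $\E R_T\gtrsim\gamma$. Use the same construction with one block of length one. For a fixed first instance, $\theta=0$ gives $f_1=\gamma$, and a suitable $\theta$ with one nonzero entry gives $f_1=-\gamma$. The first prediction precedes every label, so its expected regret is at least $\gamma/2$ in one of the two cases.
\end{proof}

\begin{lemma}\label{lem:hidden}
There is an absolute constant $c_1\in(0,1/2]$ such that the following holds for large $T$ and $n\le c_1r$. Let a deterministic algorithm see the instances of block $i$ in order and request at most $n$ labels. Let $P_0$ and $P_1$ be the laws, under $\PP_0$ and $\PP_1$, of these instances and the requested labels. Then $\TV(P_0,P_1)\le0.02$.
\end{lemma}

\begin{proof}
For $n=0$ the laws coincide, so let $n\ge1$. A request \emph{touches} the cells of its instance. Let $\psi'_t$ be $\psi_t$ with a zero in every cell that has been touched by at least $k$ earlier requests. Define a third experiment by replacing $\psi_t$ with $\psi'_t$ in \eqref{eq:alternative}, and let $P_2$ be the law of its observations. All probabilities below refer to this experiment. The \emph{past} at round $t$ consists of the earlier instances and requested labels. The instance $x_t$ is independent of $\theta$ and the past.

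\textbf{The posterior.} The entry $\theta_c$ of a cell $c$ affects at most $k$ requested labels. The probability of each label value is at least $1/4$, and it changes by at most $2\gamma$ when $\theta_c$ changes. So changing $\theta_c$ multiplies the likelihood of the past by at most $(1+8\gamma)^k\le e$. The prior is a product measure, and Bayes' rule gives
\begin{equation}\label{eq:posterior}
\PP(\theta_c\ne0\mid\text{past},x_t)\le e/r .
\end{equation}
Let $\bar\theta_t$ be the posterior mean of $\theta$ given the past. Its entries are at most $e/r$ in absolute value. They vanish on the untouched cells, where the posterior equals the prior.

\textbf{Comparison of $P_2$ with $P_1$.} Call a cell overloaded once it has been touched $k+1$ times. If $n$ cells become overloaded, then some set of $\min\{n,b\}$ instances of the block contains each of $n$ distinct cells at least $k$ times. There are at most $T^n$ choices of the instances, at most $T^n$ choices of the cells, and at most $n^k$ choices of $k$ of these instances for each cell. Each choice is either inconsistent or prescribes $kn$ independent uniform coordinates. So this event has probability at most
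\[
\big(T^2(n/r)^k\big)^n\le\big(T^22^{-k}\big)^n\le1/T .
\]
List the cells in the order in which they become overloaded, with ties broken in a fixed way. The cells that become overloaded in round $t$, and their positions in the list, are determined by the past and $x_t$. By \eqref{eq:posterior}, the probability that one of the first $n$ cells in the list has $\theta_c\ne0$ is at most $en/r$. The two experiments can be coupled to agree until a cell with $\theta_c\ne0$ becomes overloaded. Therefore
\begin{equation}\label{eq:P1P2}
\TV(P_1,P_2)\le en/r+1/T .
\end{equation}

\textbf{Comparison of $P_2$ with $P_0$.} Let $\iota_t$ indicate a request in round $t$, and let $\mu_t$ be the mean of the label given the past and $x_t$. The instances have the same conditional laws in both experiments. The chain rule and the bound $\KL\le\chi^2$ give
\begin{equation}\label{eq:chain}
\KL(P_2\,\|\,P_0)\le\sum_t\E\Big[\iota_t\frac{(\mu_t-\gamma)^2}{1-\gamma^2}\Big].
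\end{equation}
The projection in \eqref{eq:alternative} changes its argument by at most $r\ind{U_t>k}$. Put $Y_t=\ip{\bar\theta_t}{\psi'_t}$. Then $\mu_t-\gamma=2\gamma Y_t+\eta_t$, where Jensen's inequality and \eqref{eq:U} give $\E\eta_t^2\le r^2T^{-3}\le T^{-2}$.

Let $V_t$ be the number of cells of $x_t$ that were touched earlier. For each $j$, at most $n$ of the cells $(j,\cdot)$ have been touched. Given the past, $V_t$ is thus a sum of $r$ independent Bernoulli variables with total mean at most $n$. By \eqref{eq:chernoff}, $V_t\le2n+k$ except with probability $e^{-k}$. Given the past and the vector $z$ of round $t$, the variable $Y_t$ is a sum of independent random signs with at most $V_t$ nonzero coefficients, each at most $e/r$ in absolute value. By Hoeffding's inequality,
\[
Y_t^2\le2k(2n+k)e^2/r^2
\]
except with total probability $3e^{-k}$. In all cases $|Y_t|\le e$. Since $\sum_t\iota_t\le n$, inequality \eqref{eq:chain} gives
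\[
\KL(P_2\,\|\,P_0)\lesssim\frac{\gamma^2nk(n+k)}{r^2}+Te^{-k}+\frac1T\lesssim\frac{n^2}{r^2}+\frac1T .
\]
The last step uses $\gamma=1/(8k)$ and $n\ge1$. By Pinsker's inequality and \eqref{eq:P1P2}, $\TV(P_0,P_1)\lesssim c_1+T^{-1/2}$. This is at most $0.02$ for small $c_1$ and large $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Put $p=d-1$, $\eps=\frac18\max\{(p/T)^{1/(\alpha+2)},\sqrt{p/Q}\}$ and $u=\lfloor T\eps^\alpha/p\rfloor$. The assumptions give $\eps\le1/8$ and $u\ge1$. The features are the basis vectors of $\RR^d$. For each $i\in[p]$, present $e_i$ in $u$ rounds with mean $s_i\eps$, where the $s_i$ are independent uniform signs. Present $e_d$ with mean $1$ in the remaining rounds. Each such sequence has margin exponent $\alpha$.

Let $n_i$ be the expected number of requests at $e_i$, averaged over the signs. The average of the $n_i$ is at most $\min\{u,Q/p\}\le1/(64\eps^2)$. The divergence between labels of means $\eps$ and $-\eps$ is at most $3\eps^2$. Let $v_i$ be the total variation distance between the laws of the observations given $s_i=1$ and given $s_i=-1$. The chain rule, convexity of the divergence and Pinsker's inequality give $v_i^2\le\frac32\eps^2n_i$. So the average of the $v_i$ is at most $1/2$. Each prediction at $e_i$ differs from $s_i$ with probability at least $(1-v_i)/2$. The expected regret is therefore at least $pu\eps/4\ge T\eps^{\alpha+1}/8$, which is the claim.
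\end{proof}

\section{Existing Works about Model Selection with Limited Feedback}\label{sec:related}

Adaptive active learning has been studied in the statistical setting, for nested classes \cite{Hanneke11} and for unknown smoothness \cite{LCK17}. There the learner receives a label budget and is judged by its final classifier, so the budget can be divided among the candidates. In our setting every prediction counts, and the number of labels must itself adapt to the unknown dimension. For a known linear model and a fixed instance sequence, pointwise accuracy $\eps$ on the unqueried rounds from $\tO(d/\eps^2)$ labels was obtained in \cite{CGO09}. Theorem~\ref{thm:forecast} adds the tolerance to approximation error that model selection requires.

For linear contextual bandits, \cite{FKL19} introduced a test based on a U-statistic for the gap in squared loss between two models. It is the closest predecessor of stage one. Its analysis assumes independent sub-Gaussian features with a well-conditioned covariance, and \cite{MK22} weakened the conditioning assumption. Lemma~\ref{lem:quadratic} needs neither assumption, because it subsamples a quadratic form built from the observed features. Lower bounds for model selection in bandits appear in \cite{MZ21,ZN22}. In bandits exploration is paid for in regret, whereas in selective sampling it is a separate resource, and the margin exponent governs the exchange between the two.

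\end{appendices}

\end{document}
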